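# A DIRECT PROOF OF DONTCHEV'S A PRIORI ESTIMATE IN NONLINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dontchev's error estimate for the inexact Euler discretization of the optimality system of a nonlinear control problem with $C^2$ data, free final state, and convex control constraints. If the approximations are bounded and uniformly coercive, and the mesh size and residuals are small, then an isolated local minimizer exists within an $L^\infty$ distance of the order of the mesh size plus the residuals. The minimizer is obtained by minimizing the cost over a small ball, and the estimate follows from one comparison inequality. No inverse mapping theorem, stability theorem for linear-quadratic problems, pointwise Legendre condition, or second-order sufficiency theorem is used.

**Key words.** optimal control, Euler scheme, error estimate, coercivity, strong convexity

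**AMS subject classifications.** 49M25, 49K40, 65K10

## 1. Introduction

In this paper we give an elementary proof of the main theorem of Dontchev [4], with its hypotheses and conclusion unchanged. The theorem starts from a bounded sequence of inexact solutions of the discretized optimality system that satisfies a uniform coercivity condition. When the mesh size and the residuals are small, it produces a local minimizer of the continuous problem and bounds the error in $L^\infty$. The difficulty is that coercivity holds in $L^2$, whereas the nonlinear terms are controlled only in $L^\infty$.

The proof in [4] belongs to the approach initiated by Robinson [12]. A contraction argument for set-valued maps reduces the theorem to the Lipschitz stability of a linearized optimality system. That system is identified with a linear-quadratic problem, whose stability is proved in $L^2$. A pointwise Legendre condition, quoted from the literature, then gives stability in $L^\infty$. Finally, a second-order sufficiency theorem, also quoted, shows that the stationary point so obtained is a minimizer.

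Stability of the optimality system likewise underlies the work of Dontchev and Hager [5] and later developments such as [3], [6], [7]. Among recent papers, Zheng and Mei [16] bound the distance from a collocation solution to a stationary point under an assumption of strong regularity. Feng and Zhang [8] handle the two norms, for Newton's method without constraints, by linear-quadratic theory and a Riccati equation.

Closer to our method is the work on semilinear elliptic control problems. Rösch and Wachsmuth [13] infer the existence of a local minimizer from second-order information at a numerical solution. Restricting the controls to a small ball, and estimating the error first in $L^2$ and then in $L^\infty$, are familiar devices in that field; see Arada, Casas, and Tröltzsch [1] and Casas and Tröltzsch [2]. We borrow both. Our expansion of the cost is also classical. It combines the increment formula of Rozonoer [14] with the remainder estimate used in two-norm sufficient conditions; see Maurer [10] and, for coercivity with convex control constraints, Hager [9].

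The simplification comes from two observations. First, the expansion holds between *any two* feasible controls near the computed one, so the nonlinear cost is itself strongly convex there. This gives existence, optimality, and isolation together. Second, the minimizer is no worse than the control obtained by resetting it to the computed control on a measurable set $E$. With $E=[0,1]$ this comparison gives the $L^2$ estimate, and with $E$ a superlevel set of the error it gives the $L^\infty$ estimate. The comparison is related to needle variations [11] and to Stampacchia's use of level sets [15], but we have not seen it applied to the present theorem. Apart from calculus and the completeness of $L^2$, the proof needs only the solvability of Lipschitz differential equations and Gronwall's inequality.

The theorem is stated in §2 and proved in §3. An example in §4 shows the limits of its conclusion.

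## 2. The error estimate

The problem under study is

$$
\text{minimize }\int_0^1 g(x(t),u(t))\,dt \tag{1}
$$

subject to

$$
\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. in }[0,1],\qquad x(0)=a,\qquad x\in W^{1,\infty},\ u\in L^\infty .
$$

Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$, and $U\subset\mathbb R^m$ is closed and convex. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$. Also $\|x\|_{1,\infty}=\|x\|_\infty+\|\dot x\|_\infty$. Local minimizers are understood in $W^{1,\infty}\times L^\infty$. A local minimizer is *isolated* if it is strict and has a neighborhood containing no other local minimizer.

With $H(x,u,\lambda)=g(x,u)+\lambda^Tf(x,u)$, the first-order conditions for a minimum are

$$
\dot x=f(x,u),\qquad x(0)=a, \tag{2}
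$$

$$
\dot\lambda=-\nabla_xH(x,u,\lambda),\qquad \lambda(1)=0, \tag{3}
$$

$$
-\nabla_uH(x,u,\lambda)\in N(U;u), \tag{4}
$$

almost everywhere. The normal cone is $N(U;u)=\{p: p^T(v-u)\le 0\text{ for all }v\in U\}$ if $u\in U$, and is empty otherwise.

Put $h=1/N$ and $t_i=ih$. For each $N$, let vectors $x_i,u_i,\lambda_i$, depending on $N$, satisfy the inexact Euler relations

$$
x_{i+1}=x_i+hf(x_i,u_i)+h\delta_i^N,\qquad x_0=a, \tag{5}
$$

$$
\lambda_i=\lambda_{i+1}+h\nabla_xH(x_i,u_i,\lambda_{i+1})+h\eta_i^N,\qquad \lambda_N=\sigma^N, \tag{6}
$$

$$
-\nabla_uH(x_i,u_i,\lambda_{i+1})-\kappa_i^N\in N(U;u_i), \tag{7}
$$

for $i=0,\dots,N-1$. The size of the residuals is

$$
\varepsilon_N=\max_{0\le i\le N-1}|(\delta_i^N,\eta_i^N,\sigma^N,\kappa_i^N)|.
$$

Let $x^N,\lambda^N$ be the continuous piecewise linear interpolants, and let $u^N(t)=u_i$ on $[t_i,t_{i+1})$. Denote by $A_N,B_N,Q_N,S_N,R_N$ the values of $\nabla_xf,\nabla_uf,\nabla^2_{xx}H,\nabla^2_{xu}H,\nabla^2_{uu}H$ along $(x^N,u^N,\lambda^N)$, and set

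$$
\Omega_N(y,w)=\int_0^1\big(y^TQ_Ny+2y^TS_Nw+w^TR_Nw\big)\,dt .
$$

**THEOREM 1** (Dontchev [4]). *Suppose that the points $(x_i,u_i,\lambda_i)$, for all $i$ and $N$, lie in one compact set $\mathcal X$, and that $f$ and $g$ are $C^2$ in a neighborhood of the projection $\mathcal X_0$ of $\mathcal X$ onto the $(x,u)$-space. Suppose also that, for some $\alpha>0$ and all large $N$,*

$$
\Omega_N(y,w)\ge\alpha\|w\|_2^2 \tag{8}
$$

*whenever $y\in W^{1,2}$, $w\in L^2$, $y(0)=0$, and, almost everywhere, $\dot y=A_Ny+B_Nw$ and $w(t)\in U-U$.*

*Then there are $c,\delta>0$ and an integer $N^*$ with the following property. If*

$$
N>N^*\quad\text{and}\quad\varepsilon_N\le\delta, \tag{9}
$$

*then (1) has an isolated local minimizer $(x^{*N},u^{*N})$, with an adjoint variable $\lambda^{*N}$ satisfying (2)–(4), such that*

$$
\|x^{*N}-x^N\|_{1,\infty}+\|\lambda^{*N}-\lambda^N\|_{1,\infty}+\|u^{*N}-u^N\|_\infty\le c\,(h+\varepsilon_N). \tag{10}
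$$

As observed in [4], such an estimate also gives information on the regularity of the control.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, let $\varepsilon_N\to0$ and let (1) have at most one local minimizer. Then it has exactly one, and its control has a Riemann integrable representative.*

*Proof.* The minimizer in Theorem 1 exists for large $N$ and does not depend on $N$, so $u^N$ converges to its control in $L^\infty$. Put $u^N(1)=u_{N-1}$. The supremum of $|u^N-u^M|$ then equals its essential supremum. Hence the step functions $u^N$ converge uniformly, and their limit is Riemann integrable. ∎

## 3. Proof of Theorem 1

We begin with a lemma on minimization over a ball. In its application $J$ is the cost, $G$ is its gradient, and $q$ is the gradient supplied by the discrete scheme.

**LEMMA 1.** *Let $\bar u\in L^\infty$ have values in $U$, let $r>0$, and put*

$$
K=\{u\in L^\infty:\ u(t)\in U\ \text{ and }\ |u(t)-\bar u(t)|\le r\ \text{ a.e.}\}.
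$$

*Let $J:K\to\mathbb R$, $G:K\to L^2$, $q\in L^2$, and $\mu,L,\rho>0$ satisfy the following conditions.*

(A1) *For all $u,v\in K$,*

$$
\mu\|v-u\|_2^2\le J(v)-J(u)-\langle G(u),v-u\rangle\le L\|v-u\|_2^2 .
$$

(A2) *$-q(t)\in N(U;\bar u(t))$ a.e., and for each $v\in K$,*

$$
|G(v)(t)-q(t)|\le L\big(\rho+\|v-\bar u\|_2\big)\quad\text{for a.e. }t\text{ such that }v(t)=\bar u(t).
$$

*Then $J$ has exactly one $L^\infty$-local minimizer $u^*$ on $K$. It satisfies*

$$
\langle G(u^*),v-u^*\rangle\ge0,\qquad J(v)\ge J(u^*)+\mu\|v-u^*\|_2^2\qquad\text{for all }v\in K, \tag{11}
$$

*and, with $\gamma=L/\mu$,*

$$
\|u^*-\bar u\|_\infty\le\gamma(1+\gamma)\rho . \tag{12}
$$

*Proof of Lemma 1.* The set $K$ is convex and closed in $L^2$. By (A1), $J$ is $L^2$-continuous and bounded below on $K$. Applying the lower bound in (A1) from the midpoint $(u+v)/2$ to $u$ and to $v$, and adding, we get

$$
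\tfrac{\mu}{2}\|u-v\|_2^2\le J(u)+J(v)-2\inf_KJ .
$$

Thus a minimizing sequence is Cauchy, and its limit is a minimizer.

Let $u^*$ be any local minimizer. The upper bound in (A1), applied from $u^*$ to $u^*+s(v-u^*)$ with $s\downarrow0$, gives the first inequality in (11). The lower bound then gives the second. Hence $u^*$ is the unique global minimizer.

Put $e=u^*-\bar u$. Given a measurable set $E\subset[0,1]$, let $v=\bar u$ on $E$ and $v=u^*$ on its complement $E^c$. Then $v\in K$, so $J(u^*)\le J(v)$. Also $q^Te\ge0$ a.e. Therefore (A1) and (A2) give

$$
\mu\int_E|e|^2\le-\int_EG(v)^Te\le\int_E\big(q-G(v)\big)^Te\le L\big(\rho+\|e\|_{L^2(E^c)}\big)\int_E|e| . \tag{13}
$$

For $E=[0,1]$ this yields $\|e\|_2\le\gamma\rho$. Substituting this bound into (13), we obtain, for every $E$,

$$
\int_E|e|\,\big(|e|-\gamma(1+\gamma)\rho\big)\le0 .
$$

So the set $E=\{t:|e(t)|>\gamma(1+\gamma)\rho\}$ has measure zero, which is (12). ∎

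*Proof of Theorem 1.* Multiply $f$ and $g$ by a smooth cutoff equal to $1$ near $\mathcal X_0$, so that they become $C^2$ with compact support. We check below that this does not affect the result. When $\lambda$ ranges over a bounded set, $f$, $\nabla f$, and $\nabla H$ are now bounded and Lipschitz, and $\nabla^2H$ is bounded and uniformly continuous. For each $u\in L^\infty$, equations (2) and (3) have unique solutions $x_u,\lambda_u$, bounded independently of $u$.

We apply Lemma 1 with $\bar u=u^N$, $\rho=h+\varepsilon_N$, and

$$
J(u)=\int_0^1g(x_u,u)\,dt,\qquad G(u)=\nabla_uH(x_u,u,\lambda_u),
$$

$$
q(t)=\nabla_uH(x_i,u_i,\lambda_{i+1})+\kappa_i^N\quad\text{for }t\in[t_i,t_{i+1}).
$$

The radius $r$ will be chosen independently of $N$. For now, assume that $\rho\le r\le1$ and that $N$ is large enough for (8). The letter $C$ denotes constants independent of $N$, $\rho$, $r$, and the controls involved.

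*Verification of* (A2). By (5) and (6), $\dot x^N$ and $\dot\lambda^N$ are uniformly bounded. So $|x^N(t)-x_i|+|\lambda^N(t)-\lambda_{i+1}|\le Ch$ on $[t_i,t_{i+1}]$, and consequently

$$
\|\dot x^N-f(x^N,u^N)\|_\infty+\|\dot\lambda^N+\nabla_xH(x^N,u^N,\lambda^N)\|_\infty+\|q-\nabla_uH(x^N,u^N,\lambda^N)\|_\infty\le C\rho . \tag{14}
$$

Moreover, $x^N(0)=a$ and $|\lambda^N(1)|\le\rho$. Gronwall's inequality, applied forward to the state and then backward to the adjoint, gives

$$
\|x_v-x^N\|_\infty+\|\lambda_v-\lambda^N\|_\infty\le C\big(\rho+\|v-u^N\|_2\big),\qquad v\in K. \tag{15}
$$

Where $v(t)=u^N(t)$, we have $G(v)=\nabla_uH(x_v,u^N,\lambda_v)$. Thus (14) and (15) give the inequality in (A2). The inclusion in (A2) is (7).

These estimates also show that $(x^N,u^N)$ and all pairs $(x_v,v)$ with $v\in K$ take values within $Cr$ of $\mathcal X_0$. We require $r$ to be so small that the cutoff equals $1$ on a neighborhood of the set of points at distance at most $Cr$ from $\mathcal X_0$. Then the cutoff changes neither (5)–(8), nor (1)–(4) near these pairs.

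*Verification of* (A1). For $u,v\in K$, put $w=v-u$ and $z=x_v-x_u$. By (15), the points

$$
(x_u+sz,\ u+sw,\ \lambda_u)(t),\qquad 0\le s\le1,
$$

lie within $Cr$ of $(x^N,u^N,\lambda^N)(t)$ for a.e. $t$. By uniform continuity, the values of $\nabla f$ and $\nabla^2H$ at these points differ from their values at $(x^N,u^N,\lambda^N)(t)$ by at most $\omega(r)$, where $\omega$ is independent of $N,u,v$ and $\omega(r)\to0$ as $r\to0$.

In particular, $\dot z=\tilde Az+\tilde Bw$, where $(\tilde A,\tilde B)=\int_0^1\nabla f(x_u+sz,u+sw)\,ds$ is bounded and lies within $\omega(r)$ of $(A_N,B_N)$. Let $y$ solve $\dot y=A_Ny+B_Nw$, $y(0)=0$. Since $z(0)=0$, Gronwall's inequality gives

$$
\|y\|_\infty+\|z\|_\infty\le C\|w\|_2,\qquad\|z-y\|_\infty\le C\omega(r)\|w\|_2 . \tag{16}
$$

Write $g=H-\lambda_u^Tf$ in both $J(u)$ and $J(v)$. Integration by parts and (3) give $\int_0^1\lambda_u^T\dot z=\int_0^1\nabla_xH(x_u,u,\lambda_u)^Tz$. Hence

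$$
J(v)-J(u)-\langle G(u),w\rangle=\int_0^1\big[H(x_u+z,u+w,\lambda_u)-H-\nabla_xH^Tz-\nabla_uH^Tw\big]\,dt,
$$

where the omitted argument is $(x_u,u,\lambda_u)$. By Taylor's formula and (16), the right side differs from $\frac12\Omega_N(z,w)$ by at most $C\omega(r)\|w\|_2^2$. By (16) again, replacing $z$ with $y$ in $\Omega_N$ causes an error with the same bound. Thus

$$
\big|J(v)-J(u)-\langle G(u),w\rangle-\tfrac12\Omega_N(y,w)\big|\le C\omega(r)\|w\|_2^2 . \tag{17}
$$

Since $w(t)\in U-U$, (8) and (16) give $\alpha\|w\|_2^2\le\Omega_N(y,w)\le C\|w\|_2^2$. Now fix $r$ so small that, in addition, $C\omega(r)\le\alpha/4$ in (17). Then (A1) and (A2) hold with $\mu=\alpha/4$ and a constant $L$ independent of $N$.

*Conclusion.* Choose $N^*$ and $\delta$ so that (9) implies (8), $\rho\le r$, and $\gamma(1+\gamma)\rho\le r/2$. Let $u^*$ be given by Lemma 1, and put $x^*=x_{u^*}$, $\lambda^*=\lambda_{u^*}$. By (12) and (15),

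$$
\|u^*-u^N\|_\infty+\|x^*-x^N\|_\infty+\|\lambda^*-\lambda^N\|_\infty\le C\rho .
$$

Comparing (2) and (3) with (14), we get the same bound for $\dot x^*-\dot x^N$ and $\dot\lambda^*-\dot\lambda^N$. This proves (10).

Since $\|u^*-u^N\|_\infty\le r/2$, the set $K$ contains every $U$-valued control within $r/2$ of $u^*$ in $L^\infty$. So (11) shows that $(x^*,u^*)$ is a strict local minimizer of (1). By (2) and (16), the map $u\mapsto x_u$ is continuous from $K\subset L^\infty$ to $W^{1,\infty}$. The control of any nearby local minimizer of (1) is therefore a local minimizer of $J$ on $K$, and so equals $u^*$. Hence $(x^*,u^*)$ is isolated.

It remains to check (4). For $b\in U$ and a measurable set $E$, the control $u^*+s\mathbf 1_E(b-u^*)$ belongs to $K$ for small $s>0$. By (11), $\int_EG(u^*)^T(b-u^*)\ge0$. As $E$ is arbitrary, $G(u^*)^T(b-u^*)\ge0$ a.e. Letting $b$ range over a countable dense subset of $U$ gives (4). ∎

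## 4. An example

Let $n=m=1$ and $U=\mathbb R$, and consider the problem

$$
\text{minimize }\int_0^1\big(x+\varphi(u)\big)\,dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=0,
$$

where $\varphi$ is smooth, $\varphi(u)=u^2/2$ for $|u|\le2$, and $\varphi(u)=-u^4$ for $|u|\ge3$. Take $\kappa_i^N=-\varepsilon_N$ with $0\le\varepsilon_N\le1/2$, and let the other residuals vanish. Then (6) and (7) are solved by

$$
\lambda_i=1-t_i,\qquad u_i=t_{i+1}-1+\varepsilon_N,
$$

and (5) determines bounded $x_i$. Here $Q_N=S_N=0$ and $R_N=1$, so (8) holds with $\alpha=1$.

Every solution of (2)–(4) has $\lambda(t)=1-t$ and, for a.e. $t$, either $u(t)=t-1$ or $|u(t)|>2$. For $N\ge2$, its control is therefore at $L^\infty$ distance at least $h+\varepsilon_N$ from $u^N$. Thus the order in (10) cannot be improved.

For small $h+\varepsilon_N$, the control supplied by Theorem 1 is $u^*(t)=t-1$. Change it to the value $k$ on an interval of length $k^{-3}$. As $k\to\infty$, the modified controls converge to $u^*$ in $L^2$, while their costs tend to $-\infty$. So the hypotheses do not imply local optimality in $L^2$, and the set $K$ in §3 could not be replaced by an $L^2$ ball.
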